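# Continuation and lazy-Jacobian smoothing schemes with optimal complexity for nonconvex-concave min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Monteiro showed that a smoothing scheme finds a $(\rho_x,\rho_y)$-primal-dual stationary point of a composite nonconvex-concave min-max problem in $O(\rho_x^{-2}\rho_y^{-1/2})$ oracle calls. It also finds a point within distance $\delta$ of a $\delta$-directional stationary point in $O(\delta^{-3})$ calls. This paper strengthens that theorem in two ways. First, under the same assumptions and oracle, a continuation scheme converges linearly to a $\delta$-directional stationary point. It gets within distance $r$ of that point in $O(\delta^{-3}+\delta^{-1}\log r^{-1})$ calls, and finds a primal-dual stationary point in $O(\rho_x^{-3}+\rho_x^{-1}\log\rho_y^{-1})$ calls. Second, when the coupling is affine in a $k$-dimensional dual variable, the number of first-order evaluations drops from $O(\delta^{-3})$ to $O(\delta^{-2}\min\{\sqrt k,\delta^{-1}\})$. Lower bounds show that these three complexities are optimal for deterministic methods, the first two whenever $r=O(\delta)$ and $\rho_y=O(\rho_x^2)$.

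## 1. Introduction

This paper studies the complexity of finding approximate stationary points of

$$
\min_{x\in X}\{\hat p(x):=p(x)+h(x)\},\qquad p(x):=\max_{y\in Y}\Phi(x,y). \tag{1}
$$

The setting is that of Kong and Monteiro [9]. The function $h$ is closed and convex, and $Y$ is compact and convex. The function $\Phi$ is smooth and weakly convex in $x$, and concave but possibly nonsmooth in $y$. As in [9], an *oracle call* consists of $O(1)$ evaluations of $\Phi$, $\nabla_x\Phi$, $h$, and the two resolvents

$$
\operatorname*{argmin}_{x'\in X}\Big\{\lambda h(x')+\tfrac12\|x'-x\|^2\Big\},\qquad
\operatorname*{argmax}_{y'\in Y}\Big\{\lambda\Phi(x,y')-\tfrac12\|y'-y\|^2\Big\},\qquad \lambda>0. \tag{2}
$$

Two termination criteria are considered. A quadruple $(\bar u,\bar v,\bar x,\bar y)$ is a *$(\rho_x,\rho_y)$-primal-dual stationary point* if

$$
\bar u\in\nabla_x\Phi(\bar x,\bar y)+\partial h(\bar x),\quad
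\bar v\in\partial[-\Phi(\bar x,\cdot)](\bar y),\quad
\|\bar u\|\le\rho_x,\quad\|\bar v\|\le\rho_y. \tag{3}
$$

A point $x\in X$ is *$(\delta,r)$-near stationary* if some $\hat x\in X$ satisfies

$$
\inf_{\|d\|\le1}\hat p'(\hat x;d)\ge-\delta,\qquad\|x-\hat x\|\le r. \tag{4}
$$

A point $\hat x$ satisfying the first inequality is called *$\delta$-directional stationary*. The main theorem of [9] states that the AIPP-S scheme attains (3) in $O(\rho_x^{-2}\rho_y^{-1/2})$ calls, and (4) with $r=\delta$ in $O(\delta^{-3})$ calls. For $r\le\delta$, Propositions 1 and 8 of [9] together give $O(\delta^{-2}r^{-1})$.

Our first contribution replaces the polynomial dependence on $1/\rho_y$ and $1/r$ by an additive logarithm, under exactly the hypotheses of [9] (Theorem 6). The iterates of the new scheme converge linearly to a $\delta$-directional stationary point, with no error bound, sharpness, or strong concavity assumption. In particular, the budget $O(\delta^{-3})$ that gives distance $\delta$ in [9] suffices for distance $\exp(-\delta^{-2})$.

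Our second contribution lowers the leading term for problems with affine coupling,

$$
\Phi(x,y)=f(x)+\langle y,c(x)\rangle-g(y),\qquad y\in\mathbb R^k, \tag{5}
$$

where $g$ and $h$ are known. This class includes finite maxima of smooth functions and two of the three test problems of [9]. A scheme that reuses old Jacobians of $c$ needs only $O(k+\sqrt k\,\delta^{-2})$ first-order evaluations (Theorem 8). This count includes the cost of forming the Jacobians, but not the work done on known data.

Finally, we prove matching lower bounds for deterministic methods (Theorem 11). They remain valid when the resolvents (2) are available. Table 1 summarizes the results.

| Class | Criterion | Previous bound | This paper |
|---|---|---|---|
| General | (4), $r\lesssim\delta$ | $O(\delta^{-2}r^{-1})$ [9] | $\Theta(\delta^{-3}+\delta^{-1}\log r^{-1})$ |
| General | (3), $\rho_y\lesssim\rho_x^2$ | $O(\rho_x^{-2}\rho_y^{-1/2})$ [9] | $\Theta(\rho_x^{-3}+\rho_x^{-1}\log\rho_y^{-1})$ |
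| Affine | (4), $r\asymp\delta$ | $O(\delta^{-2}\min\{k,\delta^{-1}\})$ [6, 9] | $\Theta(\delta^{-2}\min\{\sqrt k,\delta^{-1}\})$ |
| Affine, $k\le\rho^{-3/2}$ | (3), $\rho_x=\rho_y=\rho$ | $O(\rho^{-2}\min\{k,\rho^{-1/2}\})$ [6, 9] | $O((\rho^{-2}+\sqrt k\rho^{-7/4})\log\rho^{-1})$ |

*Table 1. Complexities when all other problem constants are fixed.*

*Related works.* The exponents of [9] were also obtained, up to logarithms, in [11, 14, 16], and a parameter-free method is given in [8]. Pan, Zheng, and Li [15] proved that $\delta^{-3}$ and $\rho^{-5/2}$ are the optimal deterministic first-order rates; see also [19, 20]. Those lower bounds concern a single tolerance and unrestricted dimension, so they do not conflict with Table 1. For (5), the prox-linear method analyzed by Drusvyatskiy and Paquette [6] uses $O(\delta^{-2})$ Jacobians, that is, $O(k\delta^{-2})$ evaluations.

Several ingredients come from earlier work. Geometrically growing regularization is due to Allen-Zhu [1], and Davis and Drusvyatskiy [4] used it to find near-stationary points of convex functions. Decreasing the smoothing parameter during a run goes back to Nesterov [13]. The analyses in [1, 4] add up the perturbations of the stages and lose logarithmic factors. What is new in our first scheme is the telescoping inequality (9), which prevents this accumulation.

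Our second scheme combines the lazy updates of Doikov, Chayti, and Jaggi [5] with Tseng's splitting method [17]. Subtracting a stored matrix from a bilinear coupling is also used in [7]. The lower bounds build on the resisting oracles of [3, 12], the nested chains of [10, 15], and a gating device similar to that of [2]. Their new feature is that one small dual space is reused along the whole chain.

*Organization of the paper.* Section 2 lists the assumptions and recalls the smooth approximation of $p$. Sections 3 and 4 treat the general and affine cases, each beginning with a review of its inner solver. Section 5 gives the lower bounds, and Section 6 concludes. Appendix A constructs the main hard instance.

### 1.1. Notation and basic definitions

The spaces $\mathcal X$ and $\mathcal Y$ are finite-dimensional and Euclidean. Linear and bilinear maps carry their operator norms. We write $\operatorname{prox}_{\lambda h}(x)$ for the first resolvent in (2), $\iota_C$ for the indicator function of a set $C$, and $\nabla c$ for the Jacobian of $c$. Directional derivatives are one-sided, and $\log_1^+t:=\max\{1,\log t\}$. In Theorems 6 and 8 and their proofs, $O(\cdot)$ hides only absolute constants.

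## 2. Preliminaries

This section fixes the hypotheses and records the facts about smoothing that are used later.

### 2.1. Assumptions and notions of stationary points

The following are the assumptions of [9].

- **(A0)** The sets $X\subset\mathcal X$ and $Y\subset\mathcal Y$ are nonempty and convex, and $Y$ is compact with diameter at most $D>0$.
- **(A1)** Both $\Phi$ and $\nabla_x\Phi$ are continuous on $\Omega\times Y$ for some open set $\Omega\supseteq X$.
- **(A2)** The function $h$ is closed and convex with domain $X$. For $x\in\Omega$, the function $-\Phi(x,\cdot)$ is closed and convex with domain $Y$.
- **(A3)** There are $0<m\le L_x$ and $L_y>0$ such that $\Phi(\cdot,y)+\frac m2\|\cdot\|^2$ is convex on $X$ for all $y\in Y$, and on $X\times Y$,
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|.$$
- **(A4)** The value $\hat p_*:=\inf\hat p$ is finite.

Fix an initial pair $(x^0,y^0)\in X\times Y$ and a number $\Delta\ge\hat p(x^0)-\hat p_*$. The bounds of [9] use the smaller quantity

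$$
\Delta_m:=\inf_x\{\hat p(x)+2m\|x-x^0\|^2\}-\hat p_*\le\Delta,
$$

which equals $4mR(\hat p;1/(4m))$ in the notation of that paper.

We call a $\big(\delta/8,\ \delta^2/(256mD)\big)$-primal-dual stationary point a **$\delta$-seed**.

### 2.2. Smooth approximation

For $\mu>0$ and an anchor $\check y\in\mathcal Y$, let

$$
p_\mu(x):=\max_{y\in Y}\Big\{\Phi(x,y)-\frac\mu2\|y-\check y\|^2\Big\}, \tag{6}
$$

and let $y_\mu(x)$ be the maximizer. Computing $y_\mu(x)$ takes one resolvent evaluation.

**Lemma 1.** *Under (A0)–(A3), the function $p_\mu+\frac m2\|\cdot\|^2$ is convex on $X$. Moreover, $\nabla p_\mu(x)=\nabla_x\Phi(x,y_\mu(x))$ on $X$, and this gradient is $(2L_x+2L_y^2/\mu)$-Lipschitz.*

*Proof.* A supremum of convex functions is convex. Apply [9, Lemma 13 and Proposition 14] to the $\mu$-strongly concave maximand in (6). This gives the gradient formula and the Lipschitz constant $L_x+L_y^2/\mu+L_y\sqrt{(L_x+m)/\mu}$. Since $m\le L_x$, the last term is at most $L_x+L_y^2/(2\mu)$. ∎

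## 3. General min-max optimization

Subsection 3.1 recalls two existing methods. Subsection 3.2 describes the continuation scheme and proves the first main theorem.

### 3.1. The AIPP-S scheme and an accelerated gradient method

We use the following result as a black box.

**Proposition 2** ([9, Proposition 8] with $\xi=D/\rho_y$). *Under (A0)–(A4), the AIPP-S scheme outputs a $(\rho_x,\rho_y)$-primal-dual stationary point in*

$$
O\Big(\Omega_0\Big[\frac{m(\Delta_m+D\rho_y)}{\rho_x^2}+\log_1^+\Omega_0\Big]\Big),
\qquad \Omega_0:=1+\sqrt{\frac{L_x}m}+L_y\sqrt{\frac D{m\rho_y}},
$$

*oracle calls.*

In particular, a $\delta$-seed costs $O(T(\delta))$ calls, where

$$
T(\delta):=\Lambda\Big[\frac{m\Delta_m}{\delta^2}+\log_1^+\Lambda\Big],\qquad
\Lambda:=\sqrt{\frac{L_x}m}+\frac{L_yD}\delta. \tag{7}
$$

Next, let $F$ be differentiable and $\lambda^{-1}$-strongly convex on $X$, with $M$-Lipschitz gradient. Since $F$ extends continuously to the closure of $X$ and $h$ is closed, $F+h$ has a minimizer $x^*\in X$. The accelerated composite gradient (ACG) method starts from $z_0=\hat z_0=z\in X$ and, with $\theta_i=2/(i+2)$, iterates

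$$
\hat z_{i+1}=\operatorname{prox}_{h/(\theta_iM)}\Big(\hat z_i-\frac{\nabla F((1-\theta_i)z_i+\theta_i\hat z_i)}{\theta_iM}\Big),\qquad
z_{i+1}=(1-\theta_i)z_i+\theta_i\hat z_{i+1}.
$$

Its iterates stay in $X$ and satisfy $(F+h)(z_i)-(F+h)(x^*)\le2M\|z-x^*\|^2/i^2$; see [18]. Let $\operatorname{ACG}(z)$ denote $z_i$ with $i=\lceil18\sqrt{\lambda M}\rceil$.

**Lemma 3.** *The following statements hold.*

*(a) For $z\in X$, we have $\|\operatorname{ACG}(z)-x^*\|\le\|z-x^*\|/9$.*

*(b) For $z\in\mathcal X$, $x\in X$, and $t>0$,*
$$\|\operatorname{prox}_{th}(z-t\nabla F(x))-x^*\|\le\|z-x^*\|+tM\|x-x^*\|.$$

*(c) For $x\in X$, put $x^+=\operatorname{prox}_{h/M}(x-\nabla F(x)/M)$ and $s=M(x-x^+)+\nabla F(x^+)-\nabla F(x)$. Then*
$$s\in\nabla F(x^+)+\partial h(x^+),\qquad\|x^+-x^*\|\le2\|x-x^*\|,\qquad\|s\|\le6M\|x-x^*\|.$$

*Proof.* Strong convexity turns the ACG estimate into $\|z_i-x^*\|\le2\sqrt{\lambda M}\|z-x^*\|/i$, which gives (a). Statement (b) follows from $x^*=\operatorname{prox}_{th}(x^*-t\nabla F(x^*))$ and the nonexpansiveness of the resolvent.

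In (c), the inclusion is the optimality condition for $x^+$, and the first inequality is a case of (b). Finally, $\|s\|\le2M\|x-x^+\|\le6M\|x-x^*\|$. ∎

### 3.2. Continuation scheme

The scheme halves the proximal stepsize and the smoothing parameter together, while keeping the anchor fixed.

---

**Continuation scheme**

**Input:** constants $(m,L_x,L_y,D)$, a tolerance $\delta>0$, and a $\delta$-seed $(u_0,v_0,x_0,y_0)$.

**Output:** a sequence $\{x_j\}\subset X$.

**(0)** Set $\mu_0=\delta^2/(256mD^2)$, $\lambda_0=1/m$, $\check y=y_0+v_0/\mu_0$, and $j=1$.

**(1)** Set $\mu_j=2^{-j}\mu_0$, $\lambda_j=2^{-j}\lambda_0$, $M_j=3L_x+2L_y^2/\mu_j+1/\lambda_j$, and $t_j=2^{-j}/M_j$. With the anchor $\check y$ in (6), define

$$
F_j(x):=p_{\mu_j}(x)+\frac m2\|x-x_0\|^2+\frac1{2\lambda_j}\|x-x_{j-1}\|^2.
$$

**(2)** Using the ACG method with $(F,\lambda,M)=(F_j,\lambda_j,M_j)$, compute

$$
\tilde x_j=\operatorname{prox}_{t_jh}\big(x_{j-1}-\lambda_ju_{j-1}-t_j\nabla F_j(x_{j-1})\big),\qquad
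x_j=\operatorname{ACG}(\tilde x_j),\qquad u_j=\frac{x_{j-1}-x_j}{\lambda_j}.
$$

**(3)** Increase $j$ by one and return to step 1.

---

Three comments explain the design. First, the ratio

$$
\gamma:=\frac{\mu_j}{\lambda_j}=\frac{\delta^2}{256D^2}
$$

does not depend on $j$, so the subproblems do not become harder as the smoothing vanishes. Second, the anchor is chosen so that $y_0=y_{\mu_0}(x_0)$. Since $\|v_0\|\le\mu_0D$, it satisfies $\|y-\check y\|\le2D$ for all $y\in Y$. Third, the point $x_{j-1}-\lambda_ju_{j-1}$ predicts the next minimizer, and the short proximal step only moves this prediction into $X$.

For $j\ge1$, let $x_j^*$ minimize $F_j+h$, and put $u_j^*=(x_{j-1}-x_j^*)/\lambda_j$ and $y_j^*=y_{\mu_j}(x_j^*)$. Let $(x_0^*,u_0^*,y_0^*)=(x_0,u_0,y_0)$, and define

$$
w_j:=y_j^*-\check y,\qquad d_j:=u_j^*-u_{j-1}^*,\qquad e_j:=\frac{x_j-x_j^*}{\lambda_j}=u_j^*-u_j. \tag{8}
$$

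Note that $e_0=0$. The next lemma shows that the residuals stay of order $\delta$ however many stages are run.

**Lemma 4.** *For every $j\ge0$, we have $\|u_j^*\|\le\delta/4$ and $\|e_j\|\le\delta/12$.*

*Proof.* The function $\Psi(x,y):=\Phi(x,y)+h(x)+\frac m2\|x-x_0\|^2$ is convex-concave. For all $j\ge0$,

$$
u_j^*\in\partial[\Psi(\cdot,y_j^*)](x_j^*),\qquad-\mu_jw_j\in\partial[-\Psi(x_j^*,\cdot)](y_j^*).
$$

For $j=0$ these are the inclusions of the seed. For $j\ge1$ they follow from Lemma 1 and the optimality of $x_j^*$ and $y_j^*$. Monotonicity of the saddle subdifferential therefore gives

$$
\langle d_j,x_j^*-x_{j-1}^*\rangle+\langle\mu_{j-1}w_{j-1}-\mu_jw_j,\ w_j-w_{j-1}\rangle\ge0.
$$

By (8), $x_j^*-x_{j-1}^*=\lambda_j(2e_{j-1}-u_j^*)$. Dividing by $\lambda_j$, we obtain

$$
\langle d_j,u_j^*\rangle\le2\langle d_j,e_{j-1}\rangle+\gamma\langle2w_{j-1}-w_j,\ w_j-w_{j-1}\rangle.
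$$

Now use the identities

$$
\begin{aligned}
2\langle d_j,u_j^*\rangle&=\|u_j^*\|^2-\|u_{j-1}^*\|^2+\|d_j\|^2,\\
2\langle2w_{j-1}-w_j,\ w_j-w_{j-1}\rangle&=\|w_j\|^2-\|w_{j-1}\|^2-3\|w_j-w_{j-1}\|^2.
\end{aligned}
$$

They yield the telescoping inequality

$$
\|u_j^*\|^2-\gamma\|w_j\|^2+\|d_j\|^2\le\|u_{j-1}^*\|^2-\gamma\|w_{j-1}\|^2+4\langle d_j,e_{j-1}\rangle. \tag{9}
$$

To bound the errors, note that $x_{j-1}-\lambda_ju_{j-1}-x_j^*=\lambda_j(d_j+e_{j-1})$ and $x_{j-1}-x_j^*=\lambda_ju_j^*$. Parts (a) and (b) of Lemma 3 then give

$$
9\|e_j\|\le\|d_j\|+\|e_{j-1}\|+2^{-j}\|u_j^*\|. \tag{10}
$$

Fix $J$ and let $U=\max_{0\le j\le J}\|u_j^*\|$. For $0\le i\le J$, define $S_i,E_i\ge0$ by $S_i^2=\sum_{j=1}^i\|d_j\|^2$ and $E_i^2=\sum_{j=1}^i\|e_j\|^2$. Minkowski's inequality applied to (10) gives $9E_i\le S_i+E_i+U$, that is, $8E_i\le S_i+U$.

Sum (9) over $1\le j\le i$, and use $\|u_0\|^2\le\delta^2/64$ and $\gamma\|w_i\|^2\le\delta^2/64$. This gives

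$$
\|u_i^*\|^2+S_i^2\le\frac{\delta^2}{32}+4S_iE_i\le\frac{\delta^2}{32}+\frac34S_i^2+\frac14U^2.
$$

Maximizing over $i$ shows that $U^2\le\delta^2/24$. The same inequality then gives $S_J^2\le\delta^2/6$. Hence $U\le\delta/4$ and $E_J\le(S_J+U)/8\le\delta/12$. ∎

**Proposition 5.** *Under (A0)–(A3), the sequence $\{x_j\}$ converges to a $\delta$-directional stationary point $\hat x$, and*

$$
\|x_j-\hat x\|\le2^{-j}\frac\delta{3m}\qquad\forall j\ge0. \tag{11}
$$

*The first $J$ stages use $O\big(\sqrt{L_x/m}+J(1+L_yD/\delta)\big)$ oracle calls.*

*Proof.* Lemma 4 gives $\|x_j-x_{j-1}\|=\lambda_j\|u_j\|\le\lambda_j\delta/3$. Thus $\{x_j\}$ has a limit $\hat x$ satisfying (11). The same lemma shows that $x_j^*\to\hat x$ and $\|x_j^*-x_0\|\le\delta/(3m)$. Consequently,

$$
q_j:=u_j^*-m(x_j^*-x_0)\in\nabla_x\Phi(x_j^*,y_j^*)+\partial h(x_j^*),\qquad\|q_j\|\le\frac{7\delta}{12}. \tag{12}
$$

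By (A3), the subgradients of $h$ appearing in (12) are bounded. Pass to a subsequence along which they converge and $(q_j,y_j^*)\to(\hat q,\hat y)$. The graph of $\partial h$ is closed, so $\hat x\in X$. By (A1), we then have $\hat q\in\nabla_x\Phi(\hat x,\hat y)+\partial h(\hat x)$.

For every $y\in Y$, the definition of $y_j^*$ gives $\Phi(x_j^*,y_j^*)\ge\Phi(x_j^*,y)-2\mu_jD^2$. In the limit, $\Phi(\hat x,\hat y)=p(\hat x)$. Hence, for all $x\in X$,

$$
\hat p(x)\ge\Phi(x,\hat y)+h(x)\ge\hat p(\hat x)+\langle\hat q,x-\hat x\rangle-\frac m2\|x-\hat x\|^2.
$$

Since $\|\hat q\|\le\delta$, the point $\hat x$ is $\delta$-directional stationary.

Stage $j$ uses $O(\sqrt{\lambda_jM_j})$ calls, and

$$
\lambda_jM_j=1+3\cdot2^{-j}\frac{L_x}m+512\frac{L_y^2D^2}{\delta^2}. \tag{13}
$$

Summing the square roots over $j\le J$ proves the last claim. ∎

We can now state the first main result.

**Theorem 6.** *Assume (A0)–(A4), and let $T(\cdot)$ be as in (7).*

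*(a) For all $\delta,r>0$, a $(\delta,r)$-near stationary point can be computed in*

$$
O\Big(T(\delta)+\Big(1+\frac{L_yD}\delta\Big)\log_1^+\frac\delta{mr}\Big)
$$

*oracle calls.*

*(b) For all $\rho_x,\rho_y>0$, a $(\rho_x,\rho_y)$-primal-dual stationary point can be computed in*

$$
O\Big(T(\rho_x)+\Big(1+\frac{L_yD}{\rho_x}\Big)\log_1^+\frac{\rho_x^2}{mD\rho_y}\Big)
$$

*oracle calls.*

*Proof.* (a) Compute a $\delta$-seed by Proposition 2. Then run the continuation scheme until the right side of (11) is at most $r$.

(b) Take $\delta=\rho_x$ and compute a $\delta$-seed. Run the scheme up to the first $J\ge1$ with $2\mu_JD\le\rho_y$. This $J$ is $O(\log_1^+(\rho_x^2/(mD\rho_y)))$.

By Lemma 4, $\|x_J-x_J^*\|\le\lambda_J\delta/12$. Starting from $x_J$, apply the map $\operatorname{ACG}$ of stage $J$ another $\lceil\log_9(2\lambda_JM_J)\rceil$ times. This produces $x$ with $\|x-x_J^*\|\le\delta/(24M_J)$. By (13), it costs $O(\Lambda\log_1^+\Lambda)$ calls.

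Let $(\bar x,s)$ be the pair $(x^+,s)$ of Lemma 3(c) for $F_J$, and set

$$
\bar y=y_{\mu_J}(\bar x),\qquad\bar v=\mu_J(\check y-\bar y),\qquad
\bar u=s-m(\bar x-x_0)-\frac{\bar x-x_{J-1}}{\lambda_J}.
$$

Both inclusions in (3) hold by Lemma 1 and the optimality of $\bar y$. Also, $\|\bar v\|\le2\mu_JD\le\rho_y$. Finally, $\bar u=s+q_J-(m+\lambda_J^{-1})(\bar x-x_J^*)$ and $m+\lambda_J^{-1}\le M_J$, so

$$
\|\bar u\|\le\frac\delta4+\frac{7\delta}{12}+\frac\delta{12}<\rho_x.\qquad∎
$$

The scheme evaluates the second resolvent in (2) with large values of $\lambda$, which the oracle of [9] permits. For (5), this is one evaluation of $c$ followed by a proximal step for $g$.

## 4. Min-max optimization with affine coupling

In this section we add the following assumption.

- **(B)** The set $X$ is closed, $\mathcal Y=\mathbb R^k$, and $\Phi$ has the form (5) with $f$ and $c$ continuously differentiable. For some $L\ge L_x$, the Jacobian $\nabla c$ is $(L/D)$-Lipschitz on $X$.

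If $Y$ is a ball of diameter $D$, then (A3) applied at antipodal points gives the Lipschitz condition with $L=2L_x$.

The data $g$, $h$, $X$, and $Y$ are regarded as known. An *evaluation* at $(x,y)\in X\times\mathbb R^k$ returns

$$
f(x),\qquad\nabla f(x),\qquad c(x),\qquad\nabla c(x)^\top y.
$$

Only evaluations are counted. An oracle call can be simulated by $O(1)$ evaluations, and a Jacobian costs $k$ of them.

Subsection 4.1 solves one proximal subproblem with the help of an approximate Jacobian. Subsection 4.2 gives the outer scheme.

### 4.1. A splitting method for the proximal subproblem

Fix $R,\mu>0$ such that

$$
\vartheta:=\frac{R\sqrt L}{D\sqrt\mu}\le1.
$$

For $a\in X$, let $X_a:=\{x\in X:\|x-a\|\le R\}$ and consider

$$
V(a):=\min_{x\in X_a}\max_{y\in Y}\Big\{\Phi(x,y)+h(x)+L\|x-a\|^2-\frac\mu2\|y-y^0\|^2\Big\}. \tag{14}
$$

The objective is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $w_a=(x_a,y_a)$ be its saddle point.

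For a linear map $B:\mathcal X\to\mathbb R^k$, split the optimality conditions of (14) as $0\in(\mathcal A+\mathcal B)(w_a)$, where

$$
\begin{aligned}
\mathcal A(x,y)&:=\big(\partial(h+\iota_{X_a})(x)+2L(x-a)+B^\top y,\ \ \partial g(y)+\mu(y-y^0)-Bx\big),\\
\mathcal B(x,y)&:=\big(\nabla_x\Phi(x,y)-B^\top y,\ \ Bx-c(x)\big).
\end{aligned}
$$

The operator $\mathcal A$ is maximal monotone and involves only known data.

Let $\Gamma=\operatorname{diag}(LI,\mu I)$. Write $\|w\|_\Gamma^2=\langle w,\Gamma w\rangle$, and let $\|\cdot\|_*$ be the dual norm. For $\kappa\ge1$ and $\tau=1/(2\kappa)$, one step of Tseng's method [17] from $w\in X_a\times Y$ is

$$
\begin{aligned}
w'&=(\Gamma+\tau\mathcal A)^{-1}(\Gamma w-\tau\mathcal B(w)),\\
\zeta&=\Gamma(w-w')/\tau+\mathcal B(w')-\mathcal B(w),\\
w^+&=\Pi_{X_a\times Y}(w-\tau\Gamma^{-1}\zeta),
\end{aligned} \tag{15}
$$

where $\Pi$ denotes projection. A step uses two evaluations, and $\zeta\in(\mathcal A+\mathcal B)(w')$.

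**Lemma 7.** *Suppose $\|\nabla c(x)-B\|\le\ell$ on $X_a$, and let $\kappa\ge1+\ell/\sqrt{L\mu}$. After $\lceil8\kappa\log(100/\vartheta)\rceil$ steps from $(a,y^0)$, the iterate $w\in X_a\times Y$ satisfies*

$$
\|w-w_a\|_\Gamma\le\frac{\sqrt LR}{64}.
$$

*The pair $(w',\zeta)$ computed from this $w$ by (15) satisfies $\|w'-w_a\|_\Gamma\le\|\zeta\|_*\le\kappa\sqrt LR/16$.*

*Proof.* Between points $(x,y)$ and $(x',y')$ of $X_a\times Y$, the first component of $\mathcal B$ changes by at most $L\|x-x'\|+\ell\|y-y'\|$. The second changes by at most $\ell\|x-x'\|$. Hence $\mathcal B$ is $\kappa$-Lipschitz from $\|\cdot\|_\Gamma$ to $\|\cdot\|_*$. Moreover, $\mathcal A+\mathcal B$ is $1$-strongly monotone in $\|\cdot\|_\Gamma$.

The projection onto the product set is nonexpansive in $\|\cdot\|_\Gamma$. Therefore

$$
\begin{aligned}
\|w^+-w_a\|_\Gamma^2
&\le\|w-w_a\|_\Gamma^2-2\tau\langle\zeta,w'-w_a\rangle-\|w-w'\|_\Gamma^2+\tau^2\|\mathcal B(w')-\mathcal B(w)\|_*^2\\
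&\le\|w-w_a\|_\Gamma^2-2\tau\|w'-w_a\|_\Gamma^2-\tfrac34\|w-w'\|_\Gamma^2\\
&\le\Big(1-\frac1{4\kappa}\Big)\|w-w_a\|_\Gamma^2.
\end{aligned}
$$

The initial squared distance is at most $LR^2+\mu D^2\le2LR^2/\vartheta^2$. This proves the first claim.

The middle line also gives $\|w-w'\|_\Gamma\le(2/\sqrt3)\|w-w_a\|_\Gamma$. Hence

$$
\|\zeta\|_*\le3\kappa\|w-w'\|_\Gamma\le4\kappa\|w-w_a\|_\Gamma.
$$

Strong monotonicity gives $\|w'-w_a\|_\Gamma\le\|\zeta\|_*$. ∎

### 4.2. Lazy-Jacobian smoothing scheme

The scheme takes short proximal steps and recomputes the Jacobian once every $P$ steps.

---

**Lazy-Jacobian smoothing (LJ-S) scheme**

**Input:** constants $(L,D)$, a pair $(x^0,y^0)\in X\times Y$, and tolerances with $\rho_y\ge\rho_x^2/(4LD)$.

**Output:** a quadruple satisfying (3).

**(0)** Set $R=\rho_x/(3L)$ and $\mu=\rho_y/(2D)$, so that $\vartheta^2=2\rho_x^2/(9LD\rho_y)\le8/9$. Set $P=\lceil\sqrt{k/\vartheta}\,\rceil$, $a_0=x^0$, and $i=0$.

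**(1)** If $P$ divides $i$, set $B=\nabla c(a_i)$.

**(2)** Run the steps of Lemma 7 with $a=a_i$ and $\kappa=1+P\vartheta$. Let $a_{i+1}$ be the $x$-component of the resulting $w$.

**(3)** If $\|a_{i+1}-a_i\|>R/2$, increase $i$ by one and return to step 1.

**(4)** Run the steps of Lemma 7 with $a=a_i$, $B=\nabla c(a_i)$, and $\kappa=2$. From the resulting $w'=(\bar x,\bar y)$ and $\zeta=(\zeta_x,\zeta_y)$, form

$$
\bar u=\zeta_x-2L(\bar x-a_i),\qquad\bar v=\zeta_y-\mu(\bar y-y^0),
$$

and output $(\bar u,\bar v,\bar x,\bar y)$.

---

The period $P$ balances two costs per iteration. Jacobians cost about $k/P$ evaluations on average, while their age makes step 2 cost about $1+P\vartheta$, up to a logarithm.

**Theorem 8.** *Assume (A0)–(A4) and (B).*

*(a) If $\rho_y\ge\rho_x^2/(4LD)$, the LJ-S scheme outputs a $(\rho_x,\rho_y)$-primal-dual stationary point in*

$$
O\Big(k+\frac{L(\Delta+D\rho_y)}{\rho_x^2}\big(1+\sqrt{k\vartheta}\big)\log\frac2\vartheta\Big),
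\qquad\vartheta=\sqrt{\frac{2\rho_x^2}{9LD\rho_y}},
$$

*evaluations.*

*(b) For every $\delta>0$, a $(\delta,\delta/L)$-near stationary point can be computed in*

$$
O\Big(k+\sqrt k\,\frac{L\Delta}{\delta^2}\Big)
$$

*evaluations.*

*Proof.* (a) Since $a_{i+1}\in X_{a_i}$, each set $X_{a_i}$ lies within distance $PR$ of the point where $B$ was last computed. Thus Lemma 7 applies in step 2 with $\ell=LPR/D=P\vartheta\sqrt{L\mu}$. It applies in step 4 with $\ell=\vartheta\sqrt{L\mu}$. In particular, $\|a_{i+1}-x_{a_i}\|\le R/64$.

Suppose the test in step 3 holds. Then $\|x_{a_i}-a_i\|\ge31R/64$. The point $x_{a_i}$ is feasible in (14) for $a=a_{i+1}$, so

$$
V(a_{i+1})\le V(a_i)-L\|x_{a_i}-a_i\|^2+L\|x_{a_i}-a_{i+1}\|^2\le V(a_i)-\frac{LR^2}5.
$$

Moreover, $V(a_0)\le\hat p(x^0)$ and $V\ge\hat p_*-\mu D^2/2$. Since $LD\rho_y/\rho_x^2\ge1/4$, the number of iterations is

$$
N\le1+\frac{5(\Delta+\mu D^2/2)}{LR^2}=O\Big(\frac{L(\Delta+D\rho_y)}{\rho_x^2}\Big).
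$$

The Jacobians cost at most $k(2+N/P)$ evaluations. The splitting steps cost $O(N(1+P\vartheta)\log(2/\vartheta))$. The stated count follows from $k/P\le\sqrt{k\vartheta}$ and $P\vartheta\le1+\sqrt{k\vartheta}$.

It remains to check the output. In step 4, Lemma 7 gives

$$
\|\bar x-x_{a_i}\|\le\frac R8,\qquad\|\zeta_x\|\le\frac{LR}8,\qquad\|\zeta_y\|\le\frac{\vartheta\mu D}8.
$$

Hence $\|\bar x-a_i\|\le R/8+R/64+R/2<R$, and the ball constraint is inactive at $\bar x$. The inclusion $\zeta\in(\mathcal A+\mathcal B)(w')$ therefore gives both inclusions in (3). Finally, $\|\bar u\|\le3LR=\rho_x$ and $\|\bar v\|\le2\mu D=\rho_y$.

(b) Apply (a) with $\rho_x=\delta/8$ and $\rho_y=\delta^2/(256LD)$. Then $\vartheta^2=8/9$, and the count reduces to the stated one.

Assumption (A3) also holds with $m=L_x=L$, and for these constants the output is a $\delta$-seed. By (11) with $j=0$, the point $\bar x$ is within $\delta/(3L)$ of a $\delta$-directional stationary point. ∎

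Neither bound in Theorem 8 involves $L_y$. For $k\asymp\delta^{-1}$, part (b) gives $O(\delta^{-5/2})$, where both [6] and [9] give $O(\delta^{-3})$. For $\rho_x=\rho_y=\rho$ and $k\asymp\rho^{-1/2}$, part (a) gives $O(\rho^{-2}\log\rho^{-1})$ in place of $O(\rho^{-5/2})$. The seed from part (b) may also be passed to the continuation scheme.

## 5. Lower complexity bounds

Fix $L,L_y,D,\Delta>0$. Let $\mathcal F_k$ be the class of instances satisfying (A0)–(A4) and (B) with the following properties:

- $m=L_x=L$, $h=0$, and $X=\mathcal X$ has arbitrary finite dimension;
- $Y=\{y\in\mathbb R^k:\|y\|\le D/2\}$ and $g=\iota_Y$;
- $x^0=0$ and $\hat p(0)-\hat p_*\le\Delta$.

Evaluations simulate oracle calls. Up to a constant, the bounds below therefore also hold for the oracle of [9].

### 5.1. Chains that reuse the dual space

Let $E_t:=\{z\in\mathbb R^N:z_l=0\text{ for }l>t\}$. We say that continuously differentiable functions $\bar f,\bar c_1,\dots,\bar c_N$ on $\mathbb R^N$ form a *$K$-chain* if, for all $0\le t<N$ and $z\in E_t$:

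- **(C1)** $\nabla\bar f(z)\in E_{t+1}$, and $\nabla\bar c_l(z)\in E_{t+1}$ for $l\le t+1$;
- **(C2)** $\bar c_l(z)=0$ for $l>t+1$;
- **(C3)** $\nabla\bar c_l(z)=0$ for $l>t+K$.

An *embedding* of the chain is a pair

$$
f(x)=\bar f(U^\top x),\qquad c(x)=\sum_{l=1}^N\bar c_l(U^\top x)\,v_l.
$$

Here $U\in\mathbb R^{2N\times N}$ has orthonormal columns, and the unit vectors $v_l\in\mathbb R^k$ satisfy $v_l\perp v_{l'}$ whenever $0<|l-l'|\le K$. Because of (C3), the dual dimension needed below depends on $K$ and not on $N$.

**Lemma 9.** *Fix a $K$-chain and $k>2K$. For every deterministic method making at most $N-1$ evaluations, there is an embedding on which its output $x$ satisfies $(U^\top x)_N=0$.*

*Proof.* We may assume there are exactly $N-1$ queries $(x^t,y^t)$. Call the output $x^N$. After seeing $x^t$, choose the column $U_t$ orthogonal to $x^1,\dots,x^t$ and $U_1,\dots,U_{t-1}$. Choose $v_t$ orthogonal to $y^s$ and $v_s$ for all $s$ with $t-K\le s<t$. The dimensions allow both choices.

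Whatever the later choices are, $z:=U^\top x^t$ lies in $E_{t-1}$ and is already determined. By (C1) and (C2), so are $f(x^t)$, $\nabla f(x^t)$, and $c(x^t)$. The remaining part of the answer is

$$
\nabla c(x^t)^\top y^t=\sum_l\langle v_l,y^t\rangle\,U\nabla\bar c_l(z).
$$

The terms with $l\le t$ are determined, by (C1). Those with $t<l\le t+K$ vanish because $v_l$ will be chosen orthogonal to $y^t$. The others vanish by (C3).

Thus every answer is consistent with the final embedding, and $U_N\perp x^N$. ∎

The next result is proved in Appendix A.

**Proposition 10.** *There are absolute constants $\varepsilon\in(0,1/44)$ and $C_0\ge1$ with the following property. For all integers $n\ge196$ and $W\ge1$, there is a $K$-chain with $K=(n+1)^2$ and $N=WK$ whose embeddings all satisfy, with $p:=f+\|c\|$:*

*(a) $\|\nabla^2f\|\le C_0$, $\|\nabla^2c\|\le C_0$, $\|\nabla c\|\le C_0n$, and $p(0)-\inf p\le C_0nW$;*

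*(b) every $\varepsilon$-directional stationary point $\hat x$ of $p$ has $(U^\top\hat x)_N\ge1$.*

### 5.2. Optimality of the two schemes

**Theorem 11.** *There are absolute constants $c_1,C_1>0$ such that the following statements hold for deterministic methods.*

*(a) Let $Q:=\min\{\sqrt k,L_yD/\delta\}$ and suppose $C_1\le Q\le L\Delta/\delta^2$. Finding a $(\delta,\delta/L)$-near stationary point on $\mathcal F_k$ requires at least $c_1QL\Delta/\delta^2$ evaluations in the worst case.*

*(b) Suppose $\delta\le L_yD/16$. Finding a $(\delta,r)$-near stationary point on $\bigcup_k\mathcal F_k$ requires at least*

$$
\frac{L_yD}{16\delta}\log\frac{4\Delta}{L_yDr}
$$

*evaluations in the worst case. The same bound, with $r=D\rho_y/\delta$, holds for $(\delta,\rho_y)$-primal-dual stationary points.*

*Proof.* (a) Put

$$
c_2=\frac{\varepsilon^2}{2C_0^2},\qquad n=\lfloor c_2Q\rfloor,\qquad
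W=\Big\lfloor\frac{c_2L\Delta}{n\delta^2}\Big\rfloor,\qquad\varsigma=\frac{2C_0\delta}{\varepsilon L}.
$$

For $C_1$ large enough we have $n\ge196$. Also $W\ge1$ and $2(n+1)^2\le8c_2^2k<k$. For an embedding $(f,c)$ from Proposition 10, define

$$
\Phi(x,y)=\frac{\delta\varsigma}\varepsilon\Big[f(x/\varsigma)+\frac2D\langle y,c(x/\varsigma)\rangle\Big].
$$

By Proposition 10(a), the gradient $\nabla_x\Phi$ is $L$-Lipschitz in $x$, and the Jacobian of the scaled coupling map is $(L/D)$-Lipschitz. The norm of that Jacobian and the initial gap are bounded, respectively, by

$$
\frac{2C_0n\delta}{\varepsilon D}\le L_y,\qquad\frac{2C_0^2nW\delta^2}{\varepsilon^2L}\le\Delta.
$$

Hence the instance belongs to $\mathcal F_k$.

By Proposition 10(b), its $\delta$-directional stationary points satisfy $(U^\top\hat x)_N\ge\varsigma>\delta/L$. By Lemma 9, a method making fewer than $N$ evaluations fails on some embedding. Finally, $N\ge Wn^2\ge c_2^2QL\Delta/(4\delta^2)$.

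(b) Suppose a method always succeeds with $N-1$ evaluations. Let $q=1-8\delta/(L_yD)\ge1/2$. With the convention $z_0=0$, define

$$
(Az)_l=\frac{L_y}2(z_l-qz_{l-1}),\qquad z^*_l=\frac{4\Delta}{L_yD}q^{l-1},\qquad\bar f=0,\qquad\bar c(z)=A(z-z^*).
$$

Since $Az^*=(2\Delta/D,0,\dots,0)$, this is an $N$-chain. We embed it with $k=2N+1$, so that all the vectors $v_l$ are orthonormal.

The singular values of $A$ lie in $[4\delta/D,L_y]$. Every embedding belongs to $\mathcal F_k$ and has

$$
p(x)=\frac D2\|A(U^\top x-z^*)\|.
$$

Wherever $U^\top x\ne z^*$, this function is differentiable with $\|\nabla p(x)\|\ge2\delta$. Its $\delta$-directional stationary points are therefore exactly the points with $U^\top\hat x=z^*$.

Lemma 9 now forces $r\ge z_N^*$. Since $q\ge\exp(-16\delta/(L_yD))$, this gives the claimed bound on $N-1$.

For the last claim, let (3) hold on such an instance with $\rho_x=\delta$, and suppose $\|c(\bar x)\|\ge4\rho_y$. Then $c(\bar x)+\bar v$ is a nonzero normal vector to $Y$ at $\bar y$, so

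$$
\bar y=\frac D2\cdot\frac{c(\bar x)+\bar v}{\|c(\bar x)+\bar v\|}.
$$

The projection of $\bar y$ onto the span of the $v_l$ has norm at least $3D/10$. Hence $\|\bar u\|\ge6\delta/5$, a contradiction. It follows that $\|U^\top\bar x-z^*\|\le D\rho_y/\delta$, so $\bar x$ is $(\delta,D\rho_y/\delta)$-near stationary. ∎

**Corollary 12.** *Let $m=L_x=L$, and consider deterministic methods.*

*(a) Under (A0)–(A4) and (B), if $C_1\le Q\le L\Delta/\delta^2$, the evaluation complexity of $(\delta,\delta/L)$-near stationarity is*

$$
\Theta\Big(\frac{L\Delta}{\delta^2}\min\Big\{\sqrt k,\frac{L_yD}\delta\Big\}\Big).
$$

*(b) Under (A0)–(A4), fix $L,L_y,D,\Delta$ and let $\delta$ and $\rho_x$ be small. For $r\le\delta/L$, the oracle complexity of (4) is $\Theta(\delta^{-3}+\delta^{-1}\log r^{-1})$. For $\rho_y\le\rho_x^2/(4LD)$, that of (3) is $\Theta(\rho_x^{-3}+\rho_x^{-1}\log\rho_y^{-1})$.*

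*Proof.* (a) The lower bound is Theorem 11(a). If $Q=\sqrt k$, the upper bound is Theorem 8(b), because $k\le\sqrt kL\Delta/\delta^2$. Otherwise it is Theorem 6(a), because $\log Q\le L\Delta/\delta^2$.

(b) The upper bounds are Theorem 6. For (4), take the larger of the two bounds in Theorem 11, with $k\ge(L_yD/\delta)^2$ in the first.

For (3), a solution is an $8\rho_x$-seed. By Proposition 5, its $x$-component is $(8\rho_x,8\rho_x/L)$-near stationary, so Theorem 11(a) applies. Theorem 11(b) supplies the logarithmic term, since $\log(\rho_x/\rho_y)\asymp\log\rho_y^{-1}$ in this range. ∎

## 6. Concluding remarks

The two improvements have different scopes. Theorem 6 holds for the entire class and oracle of [9], and it gains when $r\ll\delta$ or $\rho_y\ll\rho_x^2$. Theorem 8 gains already for comparable tolerances, but it requires affine coupling. It also counts only evaluations of $f$, $c$, and their derivatives: each step (15) solves an explicit strongly convex-concave problem, so no improvement in arithmetic cost is claimed.

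Three questions remain open here. The first is whether the term $\sqrt k\,\rho^{-7/4}$ and the logarithm in Theorem 8(a) are necessary. The second is whether randomization can beat the factor $\sqrt k$, since Lemma 9 covers only deterministic methods. The third is whether the $\sqrt k$ rate extends to couplings that are not affine in $y$.

## Appendix A. Proof of Proposition 10

The chain consists of $W$ blocks, each with about $n^2$ coordinates and an objective decrease of $O(n)$. After each block, a scalar clock travels a distance of order $n$. During that trip it switches the block's coupling off and then switches the next one on. Throughout, $C$ denotes an absolute constant.

**Construction.** Fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'\le C\sqrt\chi$. Define

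$$
\begin{aligned}
\varphi(t)&=\int_{-\infty}^t\chi(s+2)\chi(2-s)\,ds,&
\nu(t)&=\int_t^\infty\chi(-s)\,ds,\\
\pi(t)&=\int_{-\infty}^t\chi(s)\chi(4n+1-s)\,ds,&
\omega(t)&=\int_0^t\chi(2-s)\,ds.
\end{aligned}
$$

The functions $\varphi$, $\nu$, and $\pi$ are nonnegative, with $\varphi\le4$ and $\pi\le4n+1$. We have $\pi'=1$ on $[1,4n]$ and $\omega(t)=t$ on $[0,1]$. Moreover,

$$
\nu'(t)-\varphi'(t)\le-1\qquad\text{for }t\le1. \tag{16}
$$

The variables, in order, are $(z^1,s_1,\dots,z^W,s_W)$. Each $s_j$ is a scalar clock. Each block $z^j$ consists of $n$ consecutive segments

$$
(a_i,\xi_{i,1},\dots,\xi_{i,n},b_i),\qquad i=1,\dots,n.
$$

A block and its clock have $K=(n+1)^2$ coordinates. For a block $z$, let $Az$ list, for each segment, the $n+1$ differences

$$
\xi_{i,1}-\frac{a_i}{\sqrt n},\qquad\xi_{i,l}-\xi_{i,l-1}\quad(2\le l\le n),\qquad\frac{b_i}{\sqrt n}-\xi_{i,n}.
$$

Segments of weighted differences of this kind appear in [15]. Define also

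$$
H(z,s)=\varphi(a_1)+\sum_{i=2}^n\chi(b_{i-1})\varphi(a_i)+\chi(b_n)\varphi(s),\qquad
\mathcal R(e)=n\,\omega\Big(\frac{\|e\|}n\Big)\frac e{\|e\|},
$$

with $\mathcal R(0)=0$. With the constant $s_0:=4n+1$, the switches are

$$
\alpha_j=\chi\Big(\frac{s_{j-1}}n-3\Big),\qquad
\beta_j=\chi\Big(\frac{s_{j-1}}n-2\Big)\,\chi\Big(1-\sum_{l\ge j}\chi\Big(\frac{s_l}n-1\Big)\Big).
$$

For a constant $\varepsilon\in(0,1/44)$ fixed below, set

$$
\bar f=\sum_{j=1}^W\Big[\frac{\varepsilon\|z^j\|^2}{2\sqrt n}+\sum_{i=1}^n\nu(a_i^j)+\nu(s_j)-\pi(s_j)-\alpha_jH(z^j,s_j)\Big],\qquad
\bar c^{\,j}=n\beta_j\mathcal R(Az^j).
$$

Each entry of $\bar c^{\,j}$ corresponds to a difference of two consecutive coordinates. We give it the index of the later one, and set $\bar c_l=0$ for the remaining indices.

**Chain property.** Consider a point of $E_t$. If $l>t+1$, coordinates $l-1$ and $l$ both vanish, which gives (C2).

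For such $l$ we also have $\partial_l\bar f=0$. Indeed, $\chi$, $\chi'$, $\nu'$, and $\pi'$ vanish at $0$, and $\alpha_j$ vanishes near $s_{j-1}=0$.

The switches have zero derivative with respect to any clock that is zero. The gradient of $\|Az^j\|^2$ lies in $E_{t+1}$, and so does the gradient of any difference with index at most $t+1$. Since $\mathcal R(e)$ is $e$ times a smooth function of $\|e\|^2$, condition (C1) follows.

If $l>t+K$ and $l$ lies in block $j$, then $j\ge2$ and $s_{j-1}=0$. Thus $\beta_j$ vanishes nearby, which gives (C3).

**Proof of (a).** We have $0\le H\le Cn$, $\|\nabla H\|\le C\sqrt n$, and $\|\nabla^2H\|\le C$. The last bound holds because the summands of $H$ use disjoint variables.

Each switch has gradient norm at most $C/n$ and Hessian norm at most $C/n^2$. For $\beta_j$, it suffices to consider points where the inner sum $\Sigma$ is at most $1$. There, $\chi'^2\le C\chi$ gives $\|\nabla\Sigma\|\le C/n$, and $\nabla^2\Sigma$ is diagonal with entries of size at most $C/n^2$.

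Each summand of $\bar f$ therefore has Hessian norm at most $C$. Summands whose indices have the same parity use disjoint variables, so $\|\nabla^2\bar f\|\le C$.

Next, $\|A\|\le2$, $\|\mathcal R\|\le2n$, $\|\nabla\mathcal R\|\le C$, and $\|\nabla^2\mathcal R\|\le C/n$. The product rule gives $\|\nabla\bar c^{\,j}\|\le Cn$ and $\|\nabla^2\bar c^{\,j}\|\le C$.

The function $\beta_j$ and all its derivatives vanish outside the set

$$
\{s_{j-1}>2n\ \text{ and }\ s_l<2n\text{ for all }l\ge j\}.
$$

These sets are pairwise disjoint, and the vectors $v_l$ belonging to one block are orthonormal. Hence the same derivative bounds hold for $c$. For the same reason, $p(x)=\bar p(U^\top x)$, where

$$
\bar p=\bar f+\sum_{j=1}^Wn^2\beta_j\,\omega\big(\|Az^j\|/n\big).
$$

Finally, $\bar p(0)\le0$ and $\bar p\ge-CnW$. This proves (a).

**Two properties of $A$.** The kernel of $A$ is spanned by the vectors $(1,n^{-1/2},\dots,n^{-1/2},1)$, one for each segment. They are orthogonal and have norm $\sqrt3$. In addition,

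$$
\|\eta\|\le2n\|A^\top\eta\|\qquad\text{for all }\eta. \tag{17}
$$

To see this, restrict to one segment. The entries of $A^\top\eta$ include $-\eta_1/\sqrt n$ and $\eta_l-\eta_{l+1}$ for $l\le n$. By the Cauchy–Schwarz inequality, each of the $n+1$ entries of $\eta$ has absolute value at most $\sqrt{2n}\|A^\top\eta\|$. This gives (17).

**Proof of (b).** If $\hat x$ is $\varepsilon$-directional stationary for $p$, then $U^\top\hat x$ is $\varepsilon$-directional stationary for $\bar p$. Fix such a point. We first derive estimates valid in every block.

Fix $j$ and write

$$
z=z^j,\qquad e=Az,\qquad\sigma=\frac{\|z\|}{\sqrt n},\qquad G(z)=\sum_i\nu(a_i)-\alpha_jH(z,s_j).
$$

Stationarity in the variables $z$ gives a vector $\eta$ such that

$$
\Big\|\frac{\varepsilon z}{\sqrt n}+\nabla G+A^\top\eta\Big\|\le\varepsilon. \tag{18}
$$

If $e\ne0$, then $\eta=n\beta_j\omega'(\|e\|/n)\,e/\|e\|$. If $e=0$, the nonsmooth term is locally the convex function $n\beta_j\|Az\|$, whose subgradients have the form $A^\top\eta$. In both cases $\langle\eta,e\rangle\ge0$.

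The vector $\nabla G$ is supported on the $2n$ coordinates $a_i,b_i$, and its entries are nonpositive. Its projection onto $\ker A$ therefore has norm at least $\|\nabla G\|/\sqrt3$. Projecting (18) onto $\ker A$ gives

$$
\|\nabla G\|\le\sqrt3\,\varepsilon(1+\sigma).
$$

An entry of $\nabla G$ vanishes when its coordinate is at least $2$. Hence $-\langle\nabla G,z\rangle\le2\sqrt{2n}\|\nabla G\|$. Taking the inner product of the vector in (18) with $z$, we obtain

$$
\varepsilon\sqrt n\,\sigma^2+\langle\eta,e\rangle\le\varepsilon\sqrt n\,(5+6\sigma).
$$

It follows that $\sigma\le7$ and $\langle\eta,e\rangle\le14\varepsilon\sqrt n$. Then $\|e\|\le14\sqrt n\le n$, so $\langle\eta,e\rangle=n\beta_j\|e\|$. Consequently,

$$
\|\nabla G\|\le14\varepsilon,\qquad\beta_j\|e\|^2\le196\varepsilon. \tag{19}
$$

By (18), $\|A^\top\eta\|\le22\varepsilon$, so (17) gives $\|\eta\|\le44\varepsilon n<n$. Since $\|\eta\|=n\beta_j$ when $e\ne0$, we conclude that

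$$
\beta_j=1\quad\Longrightarrow\quad Az^j=0. \tag{20}
$$

Now suppose, for a contradiction, that the last coordinate satisfies $s_W<1$. Let $j\ge1$ be the smallest index such that $s_l<1$ for all $l\ge j$. Then $s_{j-1}\ge1$ and $\beta_j=\chi(s_{j-1}/n-2)$.

*Case 1: $s_{j-1}\le4n$.* Here $j\ge2$, so $s_{j-1}$ is a variable, and $\pi'(s_{j-1})=1$. Every term of $\bar p$ is nonincreasing in $s_{j-1}$, except the one containing $\beta_j$. Therefore, by (19),

$$
\frac{\partial\bar p}{\partial s_{j-1}}\le-1+\chi'\Big(\frac{s_{j-1}}n-2\Big)\|Az^j\|
\le-1+C\sqrt{\beta_j}\,\|Az^j\|\le-1+14C\sqrt\varepsilon.
$$

Choose $\varepsilon$ so that $14C\sqrt\varepsilon\le1/2$. The derivative is then at most $-1/2$, which contradicts stationarity.

*Case 2: $s_{j-1}>4n$.* Here $\alpha_j=\beta_j=1$. By (20), $b_i=a_i$ in every segment of block $j$.

Suppose some $a_i<1$, and take the first such $i$. Then $\partial G/\partial a_i=\nu'(a_i)-\varphi'(a_i)\le-1$ by (16), which contradicts (19). Hence $b_n=a_n\ge1$.

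Since $s_j<1$, all switches are locally constant in $s_j$. Using (16) again,

$$
\frac{\partial\bar p}{\partial s_j}\le\nu'(s_j)-\varphi'(s_j)\le-1.
$$

This also contradicts stationarity. Thus $s_W\ge1$, which proves (b). ∎

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[4] D. Davis and D. Drusvyatskiy, *Complexity of finding near-stationary points of convex functions stochastically*, arXiv:1802.08556, 2018.

[5] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, ICML, 2023.

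[6] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019).

[7] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, FOCS, 2025.

[8] S. Ke, S. Mei, and J. Zhang, *Efficient parameter-free first-order methods for nonsmooth composite minimax optimization*, arXiv:2609.25752, 2026.

[9] W. Kong and R. D. C. Monteiro, *An accelerated inexact proximal point method for solving nonconvex-concave min-max problems*, SIAM J. Optim., 31 (2021). Statement numbers refer to the arXiv version.

[10] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, NeurIPS, 2021.

[11] T. Lin, C. Jin, and M. I. Jordan, *Near-optimal algorithms for minimax optimization*, COLT, 2020.

[12] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

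[13] Yu. Nesterov, *Excessive gap technique in nonsmooth convex minimization*, SIAM J. Optim., 16 (2005).

[14] D. M. Ostrovskii, A. Lowy, and M. Razaviyayn, *Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems*, SIAM J. Optim., 31 (2021).

[15] S. Pan, T. Zheng, and J. Li, *Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization*, arXiv:2609.14235, 2026.

[16] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, *Efficient algorithms for smooth minimax optimization*, NeurIPS, 2019.

[17] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000).

[18] P. Tseng, *Approximation accuracy, gradient methods, and error bound for structured convex optimization*, Math. Program., 125 (2010).

[19] Q. Wu, Z. Gu, and J. Yang, *Lower bounds for nonconvex-concave minimax optimization*, arXiv:2609.14233, 2026.

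[20] M. Zhang, Z. Xu, and A. M.-C. So, *A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization*, arXiv:2609.17973, 2026.
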